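\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage[nohead]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\title{Signaling via Small Change:\\ A Short Proof of Approximate Implementability Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bos and Pollrich (2026) show that a designer who must publish all payments, and can send no other signal, can approximate any outcome available to a designer who hides payments and signals freely. Their agents have quasilinear utility and a bounded payoff from an aftermarket's beliefs, and transfers are unrestricted. We give a simpler proof of this theorem. With a small probability $\delta$, each agent pays her original transfer divided by $\delta$ and rounded down to an integer. Otherwise she pays a fee below $\delta$ that encodes the intended belief. Messages and strategies are left as they were, and no compensating transfer has to be computed.
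\end{abstract}

\section{Introduction}

A bidder who will later resell the object, or compete in a product market, cares about what outsiders learn from the auction. If her payment is published, it has two jobs. It must give her the right incentives, and it must leave outsiders with the right beliefs. The two can conflict, since incentives typically require payments that vary with the very information the designer wishes to withhold.

\citet{BP26} prove that the conflict can be made arbitrarily small when utility is quasilinear, transfers are unrestricted, and the payoff from beliefs is bounded. They pass to a direct mechanism that usually charges a code for the designer's signal. On a rare event it charges an adjustment transfer, obtained by solving an equation in interim expectations so as to undo the cost of the code. Codes and adjustments must then be kept apart, although the adjustments are themselves defined from the codes.

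We keep their lottery and choose its two outcomes so that these steps disappear. The code is a tiny fee, so its cost need not be undone. The rare payment is an integer, so it cannot be mistaken for a fee. The comparison with the original mechanism can then be made one realization at a time, without a revelation principle or an interim transfer rule. The proof consists of one formula, a check of Bayes' rule, and one estimate.

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} recalls the model. Section~\ref{sec:results} gives the proof and compares it with the original. Section~\ref{sec:concl} closes the paper.

\section{Related Literature}\label{sec:lit}

The model and the theorem are due to \citet{BP26}, whose proof is the only earlier one we know. We take from them the lottery between a frequent coded payment and a rare large one, the use of bounded continuation payoffs to disregard beliefs on the rare event, and the argument for the converse direction. Our contribution is the payment rule \eqref{eq:rule} and the shorter argument it permits. For background on mechanisms whose participants care about beliefs, see \citet{Dworczak}, \citet{RiveraMora} and \citet{BP25}.

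\medskip

The other ingredients also have precedents. A payment is replaced by a two-point lottery with the same mean in \citet{EEM}, to protect the winner's privacy, and in \citet{RZ}, to save communication. \citet{HK} add noise to public payments to obtain differential privacy. That small sums can carry messages is familiar from spectrum auctions, where \citet{CS} document signaling in the last digits of bids. Identifying a signal with the posterior it induces is standard in information design \citep{KG}.

\section{Preliminaries}\label{sec:model}

There are one object and $n\geq1$ agents. Their valuations $v_i\in V_i=[\underline v_i,\overline v_i]\subset\mathbb R_+$ are independent, and $V=V_1\times\cdots\times V_n$. An allocation $k\in K=\{0,1,\ldots,n\}$ names the recipient of the object, with $k=0$ if it is unsold. If agent $i$ pays $t_i\in\mathbb R$ and the aftermarket holds the belief $\mathbf F\in\Delta(V)$, her utility is
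\[
v_i\mathbf 1_{\{k=i\}}-t_i+\Phi_i(v_i,k,\mathbf F).
\]
The space $\Delta(V)$ carries the weak topology. Throughout, maps are measurable and interim expected transfers are finite. We use only one further property of the $\Phi_i$: there is a constant $C$ with
\[
|\Phi_i|\leq C\qquad\text{for all } i.
\]
The proof of \citet{BP26} rests on the same bound, which it draws from continuity of $\Phi_i$ on the compact set $V_i\times K\times\Delta(V)$.

\paragraph{Mechanisms with Signals.} In a \emph{signaling mechanism} $\Gamma^s$, each agent $i$ privately sends a message $m_i\in M_i$. The messages and a uniform draw from $[0,1]$ determine an allocation $k$, transfers $\mathbf t\in\mathbb R^n$, and a signal $s$ in an arbitrary measurable space $S$. The aftermarket sees $(k,s)$.

\paragraph{Mechanisms with Public Transfers.} A \emph{public transfers mechanism} $\Gamma^p$ is defined in the same way, except that there is no signal and the aftermarket sees $(k,\mathbf t)$.

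\medskip

In either case, a \emph{belief rule} assigns an element of $\Delta(V)$ to every observation. It is \emph{consistent} with a profile $\beta$ of possibly mixed strategies if, under $\beta$, it is a version of the conditional distribution of $v=(v_1,\ldots,v_n)$ given the observation. Such a version always exists, because $V$ is a compact metric space. A profile $\beta$ with a consistent belief rule is an \emph{$\varepsilon$-Bayes-Nash equilibrium} if no type of any agent can raise her interim expected payoff by more than $\varepsilon$ by changing her message. It is an \emph{equilibrium} if this holds for $\varepsilon=0$. A social choice function, which assigns an allocation and transfers to each $v$, is \emph{implemented} by an equilibrium that yields its allocations and interim expected transfers.

Finally, a belief can be written as a number. Any two uncountable Polish spaces are Borel isomorphic \citep[Theorem~15.6]{Kechris}, and $\Delta(V)$ is either such a space or a single point. So for each $\delta>0$ there is a Borel injection $c:\Delta(V)\to(0,\delta)$ with a Borel left inverse. We call $c$ a \emph{code}.

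\section{Results}\label{sec:results}

We begin with the theorem and its proof. A comparison with the original argument, two remarks and an example follow.

\begin{thm}[Approximate Implementability Equivalence; \citealp{BP26}]\label{thm:main}
In the model of Section~\ref{sec:model}:
\begin{enumerate}
\item[(i)] Suppose an equilibrium of a signaling mechanism implements a social choice function, and let $\varepsilon>0$. Then some public transfers mechanism has an $\varepsilon$-Bayes-Nash equilibrium with the same allocation probabilities, in which the expected transfer and interim expected payoff of every type are within $\varepsilon$ of their original values.
\item[(ii)] If a public transfers mechanism implements a social choice function, then so does some signaling mechanism.
\end{enumerate}
\end{thm}

\begin{proof}
For (ii), keep the mechanism and send the signal $s=\mathbf t$. The game is unchanged.

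\medskip

For (i), let $\beta$ and $\mathbf F(k,s)$ be the strategies and belief rule of the given equilibrium of $\Gamma^s$. Choose $\delta\in(0,1)$ with $2(1+2C)\delta\leq\varepsilon$, and a code $c:\Delta(V)\to(0,\delta)$. The mechanism $\Gamma^p$ runs $\Gamma^s$ on the agents' messages, obtains $(k,\mathbf t,s)$, and allocates according to $k$. It then tosses one independent coin\footnote{One uniform draw $u$ suffices. The coin is the event $\{u<\delta\}$. Run $\Gamma^s$ with the draw $u/\delta$ on this event and with $(u-\delta)/(1-\delta)$ off it.} and charges each agent $i$
\begin{equation}\label{eq:rule}
\widehat t_i=
\begin{cases}
\lfloor t_i/\delta\rfloor & \text{with probability }\delta\quad\text{(a \emph{bill})},\\[2pt]
c\bigl(\mathbf F(k,s)\bigr) & \text{with probability }1-\delta\quad\text{(a \emph{fee})}.
\end{cases}
\end{equation}
The agents continue to play $\beta$.

\medskip

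\emph{Beliefs.} Bills are integers and fees are not, so the aftermarket sees how the coin fell. After a fee, it learns in addition exactly $k$ and $\mu=\mathbf F(k,s)$. The coin is independent of $(v,k,s)$, and for each Borel set $A\subseteq V$,
\[
\Pr(v\in A\mid k,\mu)=\mathbb E\bigl[\Pr(v\in A\mid k,s)\bigm| k,\mu\bigr]=\mu(A)\quad\text{almost surely}.
\]
The following belief rule is therefore consistent with $\beta$. After a fee, on or off the equilibrium path, hold the belief it encodes. After any other observation, use any fixed version of the conditional distribution of $v$.

\medskip

\emph{Payoffs.} Fix any types, any messages and any realization $(k,\mathbf t,s)$, and average over the coin. Agent $i$'s mean payment is
\[
\underbrace{\delta\lfloor t_i/\delta\rfloor}_{\in\,(t_i-\delta,\;t_i]}\;+\;\underbrace{(1-\delta)\,c(\mu)}_{\in\,(0,\;\delta)},
\]
which is within $\delta$ of $t_i$. The allocation is the same as in $\Gamma^s$. So is the belief, unless a bill is charged, in which case $\Phi_i$ moves by at most $2C$. Her mean utility thus moves by at most $(1+2C)\delta\leq\varepsilon/2$.

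Taking expectations, for every type and every message, the allocation probabilities are unchanged, the expected transfer moves by at most $\delta$, and the interim payoff moves by at most $\varepsilon/2$. No deviation from $\beta$ was profitable in $\Gamma^s$, so none gains more than $\varepsilon$ in $\Gamma^p$.
\end{proof}

To see what has been saved, recall the construction of \citet{BP26}. They pass to a direct mechanism, compute the interim transfer $T_i(v')$ of each report $v'$, and fix an injection $f:K\times S\to\mathbb R^n$. The usual payment is $f(k,s)$, and the rare one is
\[
\widetilde T_i(v')=\overline f_i(v')+\frac{T_i(v')-\overline f_i(v')}{\delta},
\]
where $\overline f_i(v')$ is the interim expectation of $f_i(k,s)$. For the aftermarket to read the code correctly, they require the range of $f$ to avoid the adjustment transfers, and they appeal to the factor $1/\delta$. This step takes some further argument, since $\widetilde T_i$ depends on $f$ and does not grow at all where $T_i=\overline f_i$. One can, for instance, first bound the $T_i$ and then place the codes beyond that bound.

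In \eqref{eq:rule}, neither payment refers to the other. The direct mechanism, the interim quantities and the adjustment equation are not needed, and the separation of the two events is the fact that $(0,1)$ contains no integer. Because the fee encodes the belief, we also need no injection of $S$ into $\mathbb R^n$.

\begin{rem}[Exact expected transfers]\label{rem:exact}
The theorem asks for expected transfers within $\varepsilon$, but the original construction matches them exactly. Randomized rounding \citep{RT} gives this refinement here too. If $w$ is uniform on $[0,1]$, then $\mathbb E\lfloor x+w\rfloor=x$ for every real $x$. Draw $w$ independently (the odd and even binary digits of one uniform draw give two), and replace the bill by
\[
\left\lfloor\frac{t_i-(1-\delta)c(\mu)}{\delta}+w\right\rfloor .
\]
Bills remain integers, so the argument about beliefs is unaffected, and the mean payment is now exactly $t_i$. Payoffs move by at most $2C\delta$ and deviations gain at most $4C\delta$. These are the constants of \citet{BP26}.
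\end{rem}

\begin{rem}[One mechanism for all priors]
If $S$ is a Polish space, the fee can encode $s$ itself. For $S=\{1,\ldots,N\}$, simply charge $\delta s/(N+1)$. After a fee the aftermarket then sees $(k,s)$ and believes $\mathbf F(k,s)$, and the estimate of payoffs is the same. This version of $\Gamma^p$ depends only on $\Gamma^s$ and $\delta$. One mechanism therefore serves for every prior, all continuation payoffs bounded by $C$, and every equilibrium of $\Gamma^s$. Correlated priors are included, since the proof never uses independence of the valuations.
\end{rem}

\begin{example}[A second-price auction]
Two bidders have independent valuations, uniform on $[0,1]$, and $\Phi_i$ is three times the posterior mean of $v_i$, so $C=3$. The designer runs a second-price auction and discloses only who won. If the higher valuation wins, the posterior mean is $2/3$ for the winner and $1/3$ for the loser. Winning is then worth $v_i+1$, and bidding this amount is an equilibrium. Publishing the price would reveal the loser's valuation.

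Apply \eqref{eq:rule} with $\delta=1/1000$, and suppose the hidden price would have been $1.4142$. With probability $0.001$, the winner is billed $1414$ and the loser $0$. Otherwise both pay a fee below $0.001$ that depends only on who won, and the aftermarket learns nothing more. The original bids form a $0.014$-Bayes-Nash equilibrium.
\end{example}

\section{Conclusion}\label{sec:concl}

The approximate equivalence of hidden and public transfers follows from a change in how payments are collected: rare integer bills provide the incentives, and small fees carry the information. Like the original construction, ours relies on risk neutrality and on payments that grow without bound as $\varepsilon$ shrinks. It does not address the question, raised by \citet{BP26}, of when uniformly bounded transfers suffice.

\end{document}
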